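\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A note on the cost of globally optimal conditional PAC routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a router with distribution-free conditional risk control can approach the least possible expert usage.
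Zeng and Jing obtain a nearly root-$n$ guarantee relative to an oracle threshold rule, but that oracle can defer most inputs when almost none need deferring.
We replace it by the best valid router and give the algorithm a score that ranks risk perfectly.
The root-$n$ rate is then impossible: for fixed-radius balls on a circle, the minimax excess usage is of order $n^{-1/3}$.
An explicit router achieves this rate or better for every VC family of conditioning sets, and it is rate-optimal whenever the family is crossed with one binary attribute.
Over families of dual Littlestone dimension at most $k$, with $k\ge2$, the worst-case rate is exactly $n^{-1/(3-2^{-k})}$.
Hierarchical families keep the root-$n$ rate up to a logarithm, so the loss is caused by crossing constraints.
\end{abstract}

\section{Introduction}

A routing system lowers the cost of a large language model by sending some inputs to a fast model instead of an expert.
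PAC reasoning controls the resulting loss without distributional assumptions, either marginally \citep{zeng2025pac} or within disjoint groups \citep{huang2026}.
For overlapping sets, \citet{zengjing} propose the RC-PAC Router.
Like the method of \citet{barber2021}, it calibrates one threshold per set and uses the most conservative threshold that applies to the input.
Under separation, a linear margin condition and a condition on small sets, its expert usage is within $O(\sqrt{\log n/n})$ of the population version of the same rule.
They note that this is not a claim of global optimality, and they ask about richer routing classes.

We ask how far their guarantee can be improved toward {\bf global optimality}.
Recent work gives valid risk control for overlapping and hierarchical groups by combining groupwise calibrations \citep{aldirawi2026,salem2026}.
The known root-$n$ limits for conditional conformal prediction concern coverage error \citep{areces2024,duchi2025}.
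In fair classification, optimal constrained rules are obtained by Lagrangian methods from a learning oracle or a suitably multicalibrated predictor \citep{agarwal2018,globus2022,hu2022}.
An uncertainty score, however, is meant only to rank inputs.
Turning a ranking into probabilities has error $n^{-1/3}$ \citep{zhang2002}, although a decision at a single cutoff loses only $n^{-1/2}$ \citep{rossellini2025}.
To our knowledge, the rate under overlapping risk constraints has not been determined.

In this work, we first show that no valid algorithm beats $n^{-1/3}$, even for fixed-radius balls and a perfect ranking.
We then construct a router that attains this bound without margin or separation conditions.
Its rate depends on how many distinct prices the constraints can assign to inputs, and a second lower bound shows that this dependence is sharp.
The result is an infinite sequence of exact exponents $4/11,8/23,16/47,\dots$, indexed by a dimension from online learning although the data are independent and identically distributed.
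Complete proofs appear in the Supplementary Material.

\section{PAC routing with a ranking score}

Let $X\in\cX$ be the part of a prompt that the router sees, and let $L\in\{0,1\}$ indicate that the fast model exceeds the target loss.
Write $P$ for the law of $(X,L)$ and $p(x)=\Prob(L=1\mid X=x)$.
An algorithm receives a fixed score $s:\cX\to\mathbb R$ and $n\ge3$ independent draws from $P$.
It returns a router $h:\cX\to[0,1]$, where $h(x)$ is the probability of using the fast model.
For $A$ in a prespecified nonempty family $\fX$, define the expert usage and the constraint value
\[
U(h)=1-\E[h(X)],\qquad c_A(h)=\E\bigl[\ind_A(X)\{Lh(X)-\alpha\}\bigr].
\]
We fix $\alpha\in(0,1)$, $\delta\in(0,1/2]$ and $\gamma\in(0,1/4)$, and take all suprema and selections to be measurable.
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(\alpha,\delta,\gamma)$.

\begin{remark}
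In \citet{zengjing}, $L$ is a function of the full prompt, but their router sees a test prompt only through its score and its set memberships.
Given those features, $L$ is random, as it also is under stochastic decoding.
Our upper bounds include the case $p\in\{0,1\}$, while our lower bounds use $0<p<1$.
\end{remark}

\begin{definition}[Validity and optimal usage]
A router $h$ is $\delta$-feasible if $c_A(h)\le0$ for every $A\in\fX$ with $P_X(A)\ge\delta$.
The infimum of $U(h)$ over such routers is denoted by $U^\star_\delta$.
An algorithm is valid if, for every $s$ and $P$, its output is $\delta$-feasible with probability at least $1-\gamma$.
\end{definition}

Validity is the restricted conditional PAC property of \citet{zengjing}, with randomized routers allowed.
Their benchmark is different.
Their oracle defers at $x$ when $s(x)\ge\inf_A\tau^\star(A)$, where $A$ ranges over the sets of mass at least $\delta$ containing $x$ and
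$\tau^\star(A)=\sup\{\tau:\Prob(L=1,s(X)<\tau\mid X\in A)\le\alpha\}$.

\begin{remark}
That oracle can be far from optimal.
Let $X$ be uniform on the circle $\mathbb T=\mathbb R/2\mathbb Z$, let $s(x)=|x|\in[0,1]$ be the distance to $0$, and let $\fX$ be the balls of radius $\delta$, each of mass $\delta$.
Let $p$ be strictly increasing in $s$, with values in $(\alpha,(1+\zeta)\alpha]$ for a small $\zeta>0$.
If $|x|\ge\delta$, the ball $A$ that ends at $x$ and extends toward $0$ has $s<s(x)$ almost everywhere, so $\tau^\star(A)\le s(x)$.
The oracle therefore has usage at least $1-\delta$.
The constant router $1/(1+\zeta)$ is feasible and has usage below $\zeta$.
\end{remark}

We therefore compare with $U^\star_\delta$, under assumptions favorable to the algorithm.

\begin{definition}[Minimax excess usage]
Let $\cP(\fX)$ consist of the pairs $(s,P)$ such that $p=\phi\circ s$ for some nondecreasing $\phi$, and $P_X(A)\ge\delta$ for all $A\in\fX$.
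The minimax excess usage $\cR_n(\fX)$ is the infimum of those $r\ge0$ for which some valid algorithm satisfies
\[
\Prob\bigl(U(\hat h)-U^\star_\delta>r\bigr)\le\gamma\qquad\text{for all }(s,P)\in\cP(\fX).
\]
\end{definition}

The link $\phi$ is unknown.
The ranking assumption is used only to assess efficiency, and validity is still required for every distribution.

\section{Impossibility of root-$n$ global optimality}

Our first result concerns the fixed-radius local guarantee.

\begin{theorem}[Cube-root lower bound]
\label{thm:circle}
Let $\fX$ be the closed balls of radius $1/2$ in $\mathbb T$, that is, the half circles.
Then $\cR_n(\fX)\ge c\,n^{-1/3}$.
\end{theorem}

\begin{remark}
In the hard instances, $P_X$ is known and uniform, the score is known and uniformly distributed, and the link is strictly increasing and Lipschitz.
Moving risk from one antipodal pair $\{x,x+1\}$ to another changes no constraint.
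Whether the move saves expert calls depends on $1/p(x)+1/p(x+1)$, and a ranking of inputs does not rank these sums.
The difficulty of estimating $\phi$ does not by itself imply the bound, as Theorem~\ref{thm:laminar} shows.
\end{remark}

\section{Price-based PAC routing}

A Lagrange multiplier charges a price for risk incurred inside a set, and each input pays the sum of the prices of its sets.
The relevant complexity is the number of distinguishable totals.

\begin{definition}[Price complexity]
A price function is a finite sum $\Lambda=\sum_{A\in\fX}\mu_A\ind_A$ with $\mu_A\ge0$ and $\sum_A\mu_A\le1$.
For $u>0$, let $M_\fX(u)$ be the largest number of values of a single price function that are pairwise at least $u$ apart.
Set
\[
u_n(\fX)=\sup\{u>0:M_\fX(u)\ge nu^2\}.
\]
\end{definition}

Since $1\le M_\fX(u)\le1+1/u$, every family satisfies $n^{-1/2}\le u_n(\fX)\le(2/n)^{1/3}$.

We now describe the {\bf Price Router}.
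Let $\Pi(n)$ be the largest number of traces of $\fX$ on $n$ points.
For a sufficiently large universal constant $C_0$, put
\[
B=\frac1{\alpha\delta},\qquad \eta_n=C_0\sqrt{\frac{\log\{4\Pi(n)/\gamma\}}n}.
\]
Split the sample into three folds of size $n_0=\lfloor n/3\rfloor$, with empirical means $\hat\E_1,\hat\E_2,\hat\E_3$.
\begin{enumerate}
\item On the first fold, compute the isotonic least-squares fit of $L$ on $s(X)$.
Extend it to a nondecreasing step function $\hat\phi:\mathbb R\to[0,1]$, and set $\hat p=\hat\phi\circ s$.
Among the sets with $\hat\E_1\ind_A\ge\delta-\eta_n$, keep one for each trace on this fold.
Let $\cN$ consist of these sets and $\emptyset$.
\item Pass through the second fold $(X_t,L_t)_{t\le n_0}$.
Let $\mu_t$ be the distribution on $\cN$ with $\mu_t(A)\propto\exp\{\beta\sum_{j<t}G_j(A)\}$, where $\beta=\sqrt{2\log|\cN|/n_0}$, and define
\[
\Lambda_t=\sum_{A\in\cN}\mu_t(A)\ind_A,\qquad
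h_t=\ind\{B\Lambda_t\hat p\le1\},\qquad
G_t(A)=\ind_A(X_t)\{L_th_t(X_t)-\alpha\}.
\]
Let $\bar h$ be the average of $h_1,\dots,h_{n_0}$.
\item On the third fold, compute $\hat v=\max_{A\in\cN}\hat\E_3[\ind_A(L\bar h-\alpha)]+2\eta_n$.
Return $\hat h=\bar h/(1+B\hat v)$.
\end{enumerate}
Step 2 is the standard exponential-weights treatment of a Lagrangian, as in \citet{agarwal2018}.
Its prices respond to observed labels, so errors in $\hat p$ matter only when they cross a price cutoff.
To allow imperfect scores, let $\Delta(s,P)=\inf_\phi\E|p(X)-\phi(s(X))|$, where $\phi:\mathbb R\to[0,1]$ is nondecreasing.

\begin{theorem}[Validity and near-optimal expert usage]
\label{thm:upper}
There is a universal constant $C_1$ such that, for every $\fX$, $s$ and $P$, with probability at least $1-\gamma$ the Price Router is $\delta$-feasible and
\[
U(\hat h)\le U^\star_{\delta-2\eta_n}+\frac{C_1}{\alpha\delta}\bigl\{u_n(\fX)+\eta_n+\Delta(s,P)\bigr\}.
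\]
In particular, $\cR_n(\fX)\le C\{u_n(\fX)+\eta_n\}$, which is $O(n^{-1/3})$ for every family of finite VC dimension.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:circle} and~\ref{thm:upper} match without logarithmic factors.
If $p$ is known and is used in place of $\hat p$, the same proof bounds the excess by $4B\eta_n$.
Any polynomial loss is thus the cost of having a ranking instead of probabilities.
\end{remark}

We next show that $u_n$ is the right complexity for a broad class of families.
Given a family $\fX_0$ on $\cX_0$, define its {\bf crossing} with a binary attribute to be the following family on $\cX_0\times\{0,1\}$:
\[
\fX_0^+=\bigl\{A\times\{0,1\}:A\in\fX_0\bigr\}\cup\bigl\{\cX_0\times\{0\},\ \cX_0\times\{1\}\bigr\}.
\]
This adds only two groups, such as code and non-code prompts.
It does not add their intersections with the original sets.

\begin{theorem}[Exact rate for crossed families]
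\label{thm:crossed}
Suppose that some distribution $Q$ satisfies $Q(A)\ge2\delta$ for all $A\in\fX_0$, and let $\fX=\fX_0^+$.
Then $\cR_n(\fX)\ge c\,u_n(\fX)$.
If $\fX$ has finite VC dimension, then $\cR_n(\fX)\asymp u_n(\fX)$, with an upper constant that may depend on $\fX$.
\end{theorem}

The condition on $Q$ asks, up to a factor of two in $\delta$, that $\cP(\fX)$ be nonempty.
The following subsections evaluate the rate.

\subsection{Littlestone dimension and the exponent}

Every nonempty $Y\subseteq\cX$ has rank at least $0$.
It has rank at least $j+1$ if some $A\in\fX$ splits it into two nonempty parts of rank at least $j$.
The rank of $\cX$ is the dual Littlestone dimension of $\fX$ \citep{littlestone1988}.

\begin{theorem}[Sharp exponents]
\label{thm:littlestone}
Let $k\ge2$.
Every family of dual Littlestone dimension at most $k$ satisfies
\[
\cR_n(\fX)\le C_k\,n^{-1/(3-2^{-k})}.
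\]
The sets $\{x:x_j\ne v\}\subseteq\{0,1,2,\dots\}^k$, for $1\le j\le k$ and $v=0,1,2,\dots$, form such a family, and for it
$\cR_n(\fX)\ge c_k\,n^{-1/(3-2^{-k})}$.
The constants depend only on $(k,\alpha,\delta,\gamma)$.
\end{theorem}

\begin{corollary}[Three regimes]
\label{cor:regimes}
Fix a family $\fX$ of finite VC dimension as in Theorem~\ref{thm:crossed}, and let $k$ be its dual Littlestone dimension.
\begin{enumerate}
\item[(i)] If $\fX$ is finite, then $\cR_n(\fX)\asymp n^{-1/2}$.
\item[(ii)] If $\fX$ is infinite and $k<\infty$, then $n^{-2/5}\lesssim\cR_n(\fX)\lesssim n^{-1/(3-2^{-k})}$.
\item[(iii)] If $k=\infty$, then $\cR_n(\fX)\asymp n^{-1/3}$.
\end{enumerate}
\end{corollary}

\subsection{Group-conditional special cases}

The constant in regime (i) can be exponential in the number of groups.

\begin{corollary}[Binary attributes]
\label{cor:binary}
Let $\delta\le1/4$, and let $\fX$ consist of the $2K$ groups $\{x:x_j=v\}$ in $\{0,1\}^K$.
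Uniformly over $2\le K\le n$,
\[
\cR_n(\fX)\asymp\min\Bigl\{\sqrt{2^K/n},\ n^{-1/3}\Bigr\}.
\]
\end{corollary}

Thus about $\frac13\log_2n$ attributes force the cube-root rate, although the constraints on a given router can be checked to accuracy $\sqrt{\log K/n}$.
Without crossing, the loss disappears.

\begin{theorem}[Hierarchical groups]
\label{thm:laminar}
If any two sets of $\fX$ are nested or disjoint, then $\cR_n(\fX)\le C\sqrt{\log n/n}$.
\end{theorem}

\begin{remark}
Consider the nested groups $\fX_0=\{[0,t]:t\ge0\}$.
Their rate is $n^{-1/2}$ up to a logarithm.
They have infinite dual Littlestone dimension, so adding one binary attribute changes the rate to $n^{-1/3}$.
In particular, the crossing assumption cannot be dropped from Theorem~\ref{thm:crossed}.
\end{remark}

\section{Conclusion}

With a score that ranks risk, the near-oracle guarantee for restricted conditional PAC routing can be upgraded to global optimality, but in general its root-$n$ rate cannot be kept.
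A ranking suffices for hierarchical constraints.
Crossing constraints require the risk to be learned at many price levels, and the number of those levels sets the minimax rate.
We have not optimized the dependence on $\alpha$ and $\delta$, and a formula for the exact rate of an arbitrary family remains open.

\section*{Supplementary Material}

Below, $\E$ integrates over a fresh pair $(X,L)$ with the calibration sample held fixed.
We use three standard results.

\begin{enumerate}
\item[(T1)] For a class of events with growth function $\Pi$ and a sample of size $m$, the largest deviation of empirical from true probabilities exceeds $t$ with probability at most $8\Pi(m)e^{-mt^2/32}$ \citep[Theorem 12.5]{dgl1996}.
If the VC dimension is $D$, then $\Pi(m)\le(m+1)^D$.
Moreover, with probability at least $1-\gamma'$, the deviation is at most a universal multiple of $\sqrt{\{D+\log(1/\gamma')\}/m}$ \citep[Chapters 2--4]{dl2001}.
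\item[(T2)] For $J$ indices with gains in $[-1,1]$, exponential weights with step $\sqrt{2\log J/m}$ satisfies
$\max_e\sum_{t\le m}G_t(e)\le\sum_{t\le m}\sum_e\mu_t(e)G_t(e)+\sqrt{2m\log J}$
\citep[Theorem 2.2]{cbl2006}.
By Azuma's inequality and a union bound, with probability at least $1-\gamma'$ the same holds for the conditional means of the gains given the past, with remainder a universal multiple of $\sqrt{m\log(2J/\gamma')}$.
\item[(T3)] If $\fX$ has infinite dual Littlestone dimension, then for each $m$ there are points $x_1,\dots,x_m$ and sets $A_1,\dots,A_m\in\fX$ with $x_i\in A_j$ exactly when $i\le j$.
This is due to Shelah and Hodges; see \citet[Theorem 3]{alon2019}.
\end{enumerate}

\subsection*{A. Bounds on price complexity}

\begin{lemma}
\label{lem:price}
(a) If $\fX$ has dual Littlestone dimension at most $k$, then $u_n(\fX)\le(8/n)^{1/(3-2^{-k})}$.
(b) If this dimension is infinite, then $u_n(\fX)\ge n^{-1/3}/2$.
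(c) If $\fX$ is infinite, then $u_n(\fX)\ge n^{-2/5}/4$.
\end{lemma}

The splitting argument for (a) is in the spirit of \citet{malliaris2014}.
Exponents of the form $1-2^{-k}$ also arise for box dimensions of iterated sumsets, a topic studied by \citet{fraser2019}.

\begin{proof}
(a) Fix a price function $\Lambda$ and $u\le1$.
We claim that a set $Y$ of rank at most $j$, whose $m$ points have values of $\Lambda$ pairwise at least $u$ apart, satisfies $um\le8u^{2^{-j}}$.
This is clear when $m=1$.
That case covers $j=0$, since $\Lambda$ is constant on a set of rank $0$.
For $m\ge2$,
\[
\sum_A\mu_A\,|Y\cap A|\,|Y\setminus A|
\ge\sum_{\{x,x'\}\subseteq Y}|\Lambda(x)-\Lambda(x')|
\ge u\,\frac{m^3-m}6\ge\frac{um^3}8 .
\]
Hence some $A$ splits $Y$ into two parts, each with at least $um^2/8$ points.
One part has rank at most $j-1$.
Induction gives $u^2m^2/8\le8u^{2^{-(j-1)}}$, which is the claim.
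Thus $M_\fX(u)\le8u^{-1+2^{-k}}$, and (a) follows.

(b) Equal weights on the sets in (T3) give $M_\fX(1/m)\ge m$.
Take $m=\lceil n^{1/3}\rceil$.

(c) There is an infinite set $Y_0$ of points with distinct membership patterns.
Given $Y_{i-1}$, choose $A_i$ splitting it, let $Y_i$ be an infinite side, and pick $x_i$ on the other side.
By Ramsey's theorem, along a subsequence there are $a,a'\in\{0,1\}$ such that $\ind_{A_i}(x_j)$ equals $a$ for $j>i$, $1-a$ for $j=i$, and $a'$ for $j<i$.
Keep the first $m$ terms.
Give $A_i$ weight $i/m^2$ if $a'=a$, and weight $1/m$ otherwise.
The values at $x_1,\dots,x_m$ form an arithmetic progression with gap $m^{-2}$ or $m^{-1}$.
So $M_\fX(m^{-2})\ge m$, and we take $m=\lceil n^{1/5}\rceil$.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{thm:upper}}

For a finite set $T$ with $\{0,1\}\subseteq T\subseteq[0,1]$, let $v^\uparrow$ and $v^\downarrow$ denote $v$ rounded up and down to $T$.
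The next lemma is a many-cutoff counterpart of \citet[Proposition 5.1]{rossellini2025}.

\begin{lemma}
\label{lem:iso}
Fix $J\ge2$.
With probability at least $1-\gamma/2$, simultaneously for all such $T$ with $|T|\le J$,
\[
\E\bigl[(p-\hat p^\uparrow)_++(\hat p^\downarrow-p)_+\bigr]
\le C_2\sqrt{\frac{J+\log(1/\gamma)}n}+4\Delta(s,P),
\]
where $C_2$ is universal.
\end{lemma}

\begin{proof}
Let $D_J$ be the largest first-fold deviation over the events $\{s\in W\}$ and $\{s\in W,L=1\}$, where $W$ is a union of at most $J$ intervals.
Both classes have VC dimension at most $2J$, so (T1) bounds $4D_J$ by the first term above.

Fix $T$ and a nondecreasing $\phi$, and let $W=\{\phi>\hat\phi^\uparrow\}\subseteq\mathbb R$.
Each level set of $\hat\phi^\uparrow$ is an interval that $W$ meets in an upper segment.
Thus $W$ is a union of at most $J$ intervals.
The set $W$ also meets each level set of $\hat\phi$ in an upper segment.
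Raising the fitted values slightly on such a segment preserves their monotonicity, so least-squares optimality makes the residual sum on it nonpositive.
Summing over level sets gives
\[
\hat\E_1[(L-\hat p^\uparrow)\ind_W(s)]\le\hat\E_1[(L-\hat p)\ind_W(s)]\le0 .
\]
Moreover, $\hat\phi^\uparrow\ind_W=\int_0^1\ind_{W\cap\{\hat\phi^\uparrow>v\}}\,dv$, and each set in the integrand is a union of at most $J$ intervals.
Therefore $\E[(p-\hat p^\uparrow)\ind_W(s)]\le2D_J$.
Since $(\phi-\hat\phi^\uparrow)_+=(\phi-\hat\phi^\uparrow)\ind_W$, exchanging $p$ and $\phi\circ s$ twice yields
\[
\E(p-\hat p^\uparrow)_+\le2D_J+2\E|p-\phi\circ s|.
\]
The other term is bounded in the same way, using $\{\phi<\hat\phi^\downarrow\}$ and lower segments.
Take the infimum over $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\eta=\eta_n$ and $u_n=u_n(\fX)$, and note that $|\cN|\le\Pi(n)+1$.
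Apply (T1), (T2) and Hoeffding's inequality to the successive folds.
With probability at least $1-\gamma/2$, all of the following hold.
\begin{enumerate}
\item[(E1)] For all $A,A'\in\fX$, the first-fold masses of $A$ and $A\triangle A'$ are within $\eta$ of their true masses.
\item[(E2)] $\max_{A\in\cN}c_A(\bar h)\le n_0^{-1}\sum_t\E[\Lambda_t(ph_t-\alpha)]+\eta$.
\item[(E3)] For all $A\in\cN$, $|\hat\E_3[\ind_A(L\bar h-\alpha)]-c_A(\bar h)|\le\eta$.
\end{enumerate}

\emph{Validity.}
Let $A\in\fX$ have $P_X(A)\ge\delta$.
By (E1), it has a representative $A'\in\cN$ with $P_X(A\triangle A')\le\eta$.
By (E3), $c_A(\bar h)\le c_{A'}(\bar h)+\eta\le\hat v$.
Also $\hat v>0$, because $\emptyset\in\cN$.
Hence $\E[\ind_AL\bar h]\le\alpha P_X(A)(1+B\hat v)$, which says that $c_A(\hat h)\le0$.
From (E3) we also obtain
\begin{equation}
\label{eq:repair}
U(\hat h)\le U(\bar h)+B\hat v\le U(\bar h)+B\max_{A\in\cN}c_A(\bar h)+3B\eta .
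\end{equation}
This paragraph applies to any router $\bar h$ built from the first two folds.

\emph{Usage.}
Let $h$ be $(\delta-2\eta)$-feasible.
By (E1), the nonempty sets of $\cN$ have mass at least $\delta-2\eta$, so $\E[\Lambda_t(ph-\alpha)]\le0$.
Together with \eqref{eq:repair} and (E2), this gives
\begin{equation}
\label{eq:lagrange}
U(\hat h)-U(h)\le\frac1{n_0}\sum_t\E\bigl[(h-h_t)(1-B\Lambda_tp)\bigr]+4B\eta .
\end{equation}
If $\hat p=p$, every summand is nonpositive.
In general, put $u=2u_n$ and $M=M_\fX(u)$, so that $M<4nu_n^2$.
A maximal $u$-separated subset of the range of $\Lambda_t$ gives a cover of that range by at most $M$ intervals $[a,b]\subseteq[0,1]$ of length at most $2u$.
Let $T$ consist of $0$, $1$ and the numbers $1/(Be)$, where $e$ is an endpoint with $Be\ge1$.
Then $|T|\le4M$.

Fix $x$ with $\Lambda_t(x)\in[a,b]$.
If $h_t(x)=1$, the integrand in \eqref{eq:lagrange} is at most $2Bu+(Bap-1)_+$.
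The last term vanishes when $Ba<1$.
Otherwise $\hat p\le1/(Ba)\in T$, and it is at most $B(p-\hat p^\uparrow)_+$.
If $h_t(x)=0$, the integrand is at most $2Bu+(1-Bbp)_+$.
Here $\hat p>1/(Bb)\in T$, so the last term is at most $B(\hat p^\downarrow-p)_+$.

Lemma~\ref{lem:iso} with $J=4M$ is uniform in $T$, so it applies to all $t$ at once.
It bounds each summand by
\[
B\Bigl\{4u_n+C_2\sqrt{16u_n^2+\log(1/\gamma)/n}+4\Delta(s,P)\Bigr\}.
\]
Taking the infimum over $h$ completes the proof.
\end{proof}

\subsection*{C. Lower bounds}

The polynomial lower bounds come from one construction.
It uses the hypercube method of \citet{assouad1983}, with perturbations that preserve the ranking and follow directions invisible to every constraint.

\begin{lemma}
\label{lem:lower}
Let $P_X(A)\ge\delta$ for all $A\in\fX$, and let $\Lambda:\cX\to[0,1]$.
Suppose that $1$ and $\Lambda$ are each, almost everywhere, of the form $\int\ind_A\,d\mu(A)$ for a finite positive measure $\mu$ on $\fX$.
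Let $0<u\le1$, and let $\psi_1,\dots,\psi_m:\mathbb R\to[-1,1]$ be $(1/u)$-Lipschitz with $\psi_i\psi_j=0$ for $i\ne j$.
Suppose that the functions $\xi_i=\psi_i\circ\Lambda$ satisfy
\[
\E[\xi_i\ind_A]=0\ \text{ for all }A\in\fX,\qquad
P_X(\xi_i\ne0)\le\frac1m,\qquad
\sum_{i=1}^m\E\xi_i^2\ge\frac1{128}.
\]
Then $\cR_n(\fX)\ge c\min\{u,\sqrt{m/n}\}$.
\end{lemma}

\begin{proof}
Set
\[
b=\min\Bigl\{1,\frac{\alpha^{-1/2}-1}4\Bigr\},\quad
\omega=\frac{\alpha b}{256},\quad
w=1+2b+b\Lambda,\quad
\theta=c_1\min\Bigl\{u,\sqrt{\frac mn}\Bigr\},
\]
where $0<c_1\le1/2$ and $5c_1/\omega<1/2-2\gamma$.
For $\sigma\in\{\pm1\}^m$, let
\[
\xi_\sigma=\sum_i\sigma_i\xi_i,\qquad p_\sigma=\frac1{w+b\theta\xi_\sigma},\qquad s=-\Lambda .
\]
Then $1+b\le1/p_\sigma\le1+4b\le\alpha^{-1/2}$.
The $\psi_i$ are continuous and no two are nonzero together, so $\sum_i\sigma_i\psi_i$ is $(1/u)$-Lipschitz.
Thus $v\mapsto v+\theta\sum_i\sigma_i\psi_i(v)$ is increasing, and $p_\sigma$ is an increasing function of $s$.
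All these instances lie in $\cP(\fX)$.

\emph{A good feasible router.}
The function $h_\sigma=\alpha(1+b\xi_\sigma)/p_\sigma$ takes values in $[0,1]$, and $c_A(h_\sigma)=\alpha b\,\E[\xi_\sigma\ind_A]=0$ for all $A$.
The mixture assumption gives $\E\xi_\sigma=\E[\xi_\sigma w]=0$.
Therefore
\[
\E h_\sigma=\alpha\E w+\alpha b^2\theta\,\E\xi_\sigma^2\ge\alpha\E w+2b\theta\omega .
\]

\emph{Every feasible router.}
If $h$ is feasible under $p_\sigma$, integrating its constraints gives $\E[w(hp_\sigma-\alpha)]\le0$.
Also $p_\sigma\xi_\sigma\le\xi_\sigma/w$ for either sign of $\xi_\sigma$.
Hence
\[
\E h=\E[hp_\sigma w]+b\theta\,\E[hp_\sigma\xi_\sigma]\le\alpha\E w+b\theta\,\E[h\xi_\sigma/w].
\]
So whenever the output $\hat h$ of an algorithm is feasible,
\begin{equation}
\label{eq:gap}
U(\hat h)-U^\star_\delta\ge b\theta(2\omega-Z),\qquad
Z=\sum_i\sigma_ia_i,\qquad a_i=\E[\hat h\xi_i/w],
\end{equation}
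and $|a_i|\le1/m$.

\emph{The signs cannot be learned.}
Draw $\sigma$ uniformly, and include any random seed of the algorithm in the data.
Each observation involves at most one sign, so the signs are independent given the data.
Let $\bar\sigma_i$ be their posterior means.
Flipping $\sigma_i$ changes $p_\sigma$ by at most $2b\theta$ on a set of mass at most $1/m$, and $p_\sigma(1-p_\sigma)\ge b/10$.
The Kullback--Leibler divergence between the two sample laws is therefore at most $40n\theta^2/m$.
The mean of $|\bar\sigma_i|$ equals the total variation distance between the data laws given $\sigma_i=1$ and $\sigma_i=-1$.
By convexity and Pinsker's inequality, it is at most $5c_1$.

Given the data, couple each $\sigma_i$ with a fair sign $\sigma_i'$, independently over $i$, so that they differ with probability $|\bar\sigma_i|/2$.
Then $Z'=\sum_i\sigma_i'a_i$ is symmetric, and $|Z-Z'|$ has mean at most $5c_1$.
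Hence
\[
\Prob(Z>\omega)\le\tfrac12+5c_1/\omega<1-2\gamma .
\]
For a valid algorithm, the output is thus feasible and has $Z\le\omega$ with probability greater than $\gamma$.
The same is true for some fixed $\sigma$, and \eqref{eq:gap} gives $\cR_n(\fX)\ge b\theta\omega$.
\end{proof}

\begin{lemma}
\label{lem:twopoint}
If $\cP(\fX)$ is nonempty, then $\cR_n(\fX)\ge cn^{-1/2}$.
\end{lemma}

\begin{proof}
Fix $P_X$ giving every set of $\fX$ mass at least $\delta$.
Compare $p\equiv\alpha$ with $p\equiv\alpha'=\alpha+c_2n^{-1/2}$.
For small $c_2$, the sample laws are at total variation distance less than $1-2\gamma$.
Under $\alpha'$, feasibility on any one set forces $U(\hat h)\ge\delta(1-\alpha/\alpha')$.
For a valid algorithm, this inequality then has probability greater than $\gamma$ under $\alpha$, where $U^\star_\delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
Let $P_X$ be uniform on $\mathbb T$.
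The indicators of two opposite half circles sum to $1$ almost everywhere.
Take
\[
\Lambda(x)=\int_{-1/2}^{1/2}\ind\{|x-z|\le1/2\}\,dz=1-|x|.
\]
For $1\le i\le m$, let $\psi_i(v)=\sin(4\pi m|v-1/2|)$ when $(i-1)/(2m)\le|v-1/2|\le i/(2m)$, and let it vanish elsewhere.
Since $\Lambda(X)$ is uniform on $[0,1]$, we have $P_X(\xi_i\ne0)=1/m$, $\E\xi_i=0$ and $\sum_i\E\xi_i^2=1/2$.
Since $\Lambda(x+1)=1-\Lambda(x)$, each $\xi_i$ has period $1$.
Its integral over every half circle is therefore zero.
Apply Lemma~\ref{lem:lower} with $m=\lceil n^{1/3}\rceil$ and $u=1/(4\pi m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crossed}]
Put $u=u_n(\fX)/2$ and $M=M_{\fX_0}(u)$.
On each slice $\cX_0\times\{z\}$, a price function of $\fX$ is a constant plus a price function of $\fX_0$.
Hence $M\ge M_\fX(u)/2\ge nu^2/2$.
If $M\le3$, Lemma~\ref{lem:twopoint} gives the lower bound, so assume $M\ge4$.

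Choose a price function $\Lambda_0$ of $\fX_0$ and points $x_1,\dots,x_M$ with $u$-separated values.
Let $P_0$ be the equal mixture of $Q$ and the uniform law on these points.
Let $P_X$ be the product of $P_0$ and a fair bit $z$.
Every set of $\fX$ then has mass at least $\delta$.

No two of the tents $\tau_j(v)=(1-2|v-\Lambda_0(x_j)|/u)_+$ are nonzero together.
So at least $M/2$ indices satisfy $P_0\{\tau_j(\Lambda_0)\ne0\}\le2/M$.
For these indices, $e_j=\E\tau_j(\Lambda_0)$ lies in $[1/(2M),2/M]$.
The rescaled tents $\tau_j/(2Me_j)$ have equal means and heights in $[1/4,1]$.
Form $m=\lfloor M/4\rfloor\ge M/8$ disjoint pairs of them, and let $\chi_i$ be the difference within pair $i$.
Then
\[
\E\chi_i(\Lambda_0)=0,\qquad P_0\{\chi_i(\Lambda_0)\ne0\}\le\frac1m,\qquad\E\chi_i(\Lambda_0)^2\ge\frac1{16M}.
\]
Define $\Lambda(x,z)=\{\Lambda_0(x)+2z\}/3$ and $\psi_i(v)=\chi_i(3v)-\chi_i(3v-2)$.
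The $\chi_i$ vanish outside $(-1/2,3/2)$.
Hence the $\psi_i$ are $(6/u)$-Lipschitz, no two are nonzero together, and $\xi_i(x,z)=(-1)^z\chi_i(\Lambda_0(x))$.
Averaging over $z$ shows that $\xi_i$ is orthogonal to each $A\times\{0,1\}$.
Averaging over $x$ shows that it is orthogonal to both slices.
Lemma~\ref{lem:lower} gives $\cR_n(\fX)\ge c\min\{u/6,\sqrt{M/(8n)}\}=cu/6$.

For the upper bound, it suffices by Theorem~\ref{thm:upper} to show that $\eta_n=O(u_n(\fX))$.
If $\fX$ is finite, then $\eta_n=O(n^{-1/2})$.
Otherwise $\eta_n=O(\sqrt{\log n/n})$, and Lemma~\ref{lem:price}(c) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:littlestone}]
A shattered set of $2^{k+1}$ points has rank at least $k+1$, so the VC dimension is below $2^{k+1}$.
The upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:price}(a).

For the stated family, one side of any split fixes a coordinate that was not constant before.
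Its dual Littlestone dimension is therefore at most $k$.
Let $q$ be the least positive even integer with $q^{3\cdot2^k-1}\ge n$, and put $q_j=q^{2^{j-1}}$.
Let $P_X$ be uniform on the grid $\prod_j\{0,\dots,q_j-1\}$, which has $q^{2^k-1}$ points.
Every set has mass at least $1/2$, and $\{x_1\ne q_1\}$ has mass $1$.
Take
\[
\Lambda(x)=\frac1k\sum_{j=1}^k\sum_{v=0}^{q_j-1}\frac v{q_j^2}\,\ind\{x_j\ne v\}\in[0,1].
\]
On the grid, $\Lambda$ is a constant minus $k^{-1}\sum_jx_jq_j^{-2}$.
Since $q_{j+1}=q_j^2$, the last sum is a mixed-radix expansion.
Distinct grid points thus have values of $\Lambda$ at least $2u$ apart, where $u=q^{-2^k}/(2k)$.

Partition the grid into $m=q^{2^k-1}/4$ blocks by fixing $\lfloor x_1/2\rfloor$, $\lfloor x_2/2\rfloor$ and $x_3,\dots,x_k$.
Define
\[
\psi_i(v)=\sum_{x\text{ in block }i}(-1)^{x_1+x_2}\bigl(1-|v-\Lambda(x)|/u\bigr)_+ .
\]
On the grid, $\xi_i$ equals $(-1)^{x_1+x_2}$ on block $i$ and vanishes elsewhere.
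It is orthogonal to every function of one coordinate, and $\sum_i\E\xi_i^2=1$.
The choice of $q$ gives $\sqrt{m/n}\ge q^{-2^k}/2\ge u$, so Lemma~\ref{lem:lower} yields $\cR_n(\fX)\ge cu$.
Finally, $q\le3n^{1/(3\cdot2^k-1)}$, which gives the stated rate.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:regimes} and~\ref{cor:binary}]
Corollary~\ref{cor:regimes} combines Theorem~\ref{thm:crossed} and Lemma~\ref{lem:price}, since $M_\fX$ is bounded when $\fX$ is finite.
The family in Corollary~\ref{cor:binary} is the crossing of the family with $K-1$ attributes, and we take $Q$ uniform.
The price function $\sum_j2^{-j}x_j$ shows that $\min\{2^K,1/(2u)\}\le M_\fX(u)\le\min\{2^K,2/u\}$ for $u\le1$.
So $u_n(\fX)$ has the stated order.
Since $\Pi(n)\le2K$ and $K\le n$, we also have $\eta_n\le Cu_n(\fX)$.
Apply Theorems~\ref{thm:upper} and~\ref{thm:crossed}.
\end{proof}

\subsection*{D. Proof of Theorem~\ref{thm:laminar}}

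The argument is a statistical version of the fact that greedy optimization over a polymatroid needs only the order of the weights \citep{edmonds1970}.
We change Step 2 of the Price Router, and use $\eta=C_3\sqrt{\log n/n}$ with $C_3=C_3(\delta,\gamma)$ large enough that the events below, (E1) and (E3) hold together with probability at least $1-\gamma$.
The family has VC dimension at most $2$, so Steps 1 and 3 give validity for every $P$ as before.
It remains to bound the usage when $(s,P)\in\cP(\fX)$.

Let $\cS$ be the chain of sets $\{s<\tau\}$ and $\{s\le\tau\}$, for $\tau\in[-\infty,\infty]$.
Let $\cS_0$ contain one of them for each trace on the first fold.
Let $\mathcal V$ be the collection of unions of members of $\cN$.
Each $V\in\mathcal V$ is a disjoint union of at most $1/\delta$ sets of $\fX$.
Define
\[
f(S)=\min_{V\in\mathcal V}\E[L\ind_{S\setminus V}+\alpha\ind_V],
\]
and let $\hat f$ be the same expression with $\hat\E_1$.
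Every feasible $h$ satisfies $\E[ph\ind_S]\le f(S)$.
By (T1), applied with the class of all unions of at most $1/\delta$ sets of $\fX$, we may assume that $|\hat f-f|\le\eta$ on $\cS$.
We may also assume that each $S\in\cS$ differs from its representative by mass at most $\eta$.

Run exponential weights on the disjoint union of $\cN$ and $\cS_0$.
A set $A\in\cN$ has the same gain as before, and $S\in\cS_0$ has gain $\hat f(S)-L_th_t(X_t)\ind_S(X_t)$.
Put
\[
\Lambda_t=\sum_{A\in\cN}\mu_t(A)\ind_A,\qquad
W_t=\sum_{S\in\cS_0}\mu_t(S)\ind_S,\qquad
h_t=\ind\{W_t\ge\Lambda_t\}.
\]
The weighted gain has conditional mean $\sum_S\mu_t(S)\hat f(S)-\E[p(W_t-\Lambda_t)_++\alpha\Lambda_t]$.
If $\Lambda_t(x)>v\ge0$, then $\Lambda_t>v$ throughout the smallest member of $\cN$ containing $x$.
Thus $\{\Lambda_t>v\}\in\mathcal V$, and
\begin{align*}
\E[p(W_t-\Lambda_t)_++\alpha\Lambda_t]
&=\int_0^1\E\bigl[p\ind\{W_t>v,\ \Lambda_t\le v\}+\alpha\ind\{\Lambda_t>v\}\bigr]\,dv\\
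&\ge\int_0^1f(\{W_t>v\})\,dv=\sum_S\mu_t(S)f(S).
\end{align*}
The last equality holds because $\cS$ is a chain and $f(\emptyset)=0$.
The conditional mean is therefore at most $\eta$.
By (T2), every index has average conditional mean gain at most $2\eta$.
For every feasible $h$, the average router $\bar h$ consequently satisfies
\begin{equation}
\label{eq:greedy}
c_A(\bar h)\le2\eta\quad(A\in\cN),\qquad
\E[p(h-\bar h)\ind_S]\le4\eta\quad(S\in\cS).
\end{equation}

Inputs with very small risk need separate treatment.
Let $D=\{\hat p\le\alpha/2\}$ and $h'=\max\{\bar h,\ind_D\}$.
Lemma~\ref{lem:iso} with $T=\{0,\alpha/2,1\}$ gives
\begin{equation}
\label{eq:low}
P_X(D\cap\{p>\alpha\})+P_X(D^c\cap\{p<\alpha/4\})\le4\eta/\alpha .
\end{equation}
Apply \eqref{eq:greedy} with $S=\{p\le\alpha\}$ and the feasible router $h=\ind_S$.
With \eqref{eq:low}, this yields $\E[p(h'-\bar h)]\le8\eta/\alpha$.
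Hence $c_A(h')\le10\eta/\alpha$ for all $A\in\cN$.

Finally, let $h$ be any feasible router and put $w=\min\{1/p,4/\alpha\}$.
The sets $\{w>v\}$ belong to $\cS$, so integrating \eqref{eq:greedy} over $v\in[0,4/\alpha]$ gives $\E[pw(h-h')]\le16\eta/\alpha$.
The function $1-pw$ lies in $[0,1]$ and vanishes unless $p<\alpha/4$, while $h\le h'$ on $D$.
So \eqref{eq:low} gives $\E[(1-pw)(h-h')]\le4\eta/\alpha$.
Thus $U(h')\le U^\star_\delta+20\eta/\alpha$.
Applying Step 3 to $h'$ and using \eqref{eq:repair} completes the proof.
\qed

\end{document}
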